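# Evolution by random noise under every convex loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide-scale random noise is the mutation rule which adds to the current hypothesis an isotropic random vector of log-uniform scale. P. Valiant proved that it evolves linear functions and polynomials under the quadratic loss, and conjectured that it succeeds for more general losses. This is proved here for all convex losses and all distributions, with polynomial resources and one choice of parameters. A class of nonconvex losses is also treated. Neutral mutations and a wide range of scales are both shown to be necessary, already for the absolute loss.

## 1 Introduction

Evolvability is a restricted model of learning introduced by L. Valiant [15]. The learner never sees examples. In each generation it produces a pool of random mutations of its hypothesis, and a fixed selection rule keeps one of them on the basis of empirical losses. The basic theory can be found in [15], [8], [9].

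We are interested in the evolution of real functions, as formulated by P. Valiant [16]. Let $\varphi$ be a map from the input space to the unit ball of $\mathbb R^n$. The hypotheses are $h_w(x):=w\varphi(x)$, where $w$ is a $d\times n$ matrix. We view $w$ as a point of the closed Euclidean unit ball $\Omega\subset\mathbb R^k$, $k:=dn\ge2$. After rescaling, this covers linear functions and polynomials of fixed degree with bounded inputs and coefficients. Given a loss $L$ and a random example $(X,Y)$, the aim is to approach
$$
F^*:=\min_{w\in\Omega}F(w),\qquad F(w):=\mathbb E\,L(Y,h_w(X)). \tag{1.1}
$$

Two results about this problem are proved in [16]. The first is that a single evolution algorithm succeeds for all convex losses and all distributions. Its mutations are engineered to simulate a convex optimization method. The second is that, for the quadratic loss, it is enough to mutate by adding *wide-scale random noise*, which is independent of the current hypothesis. That paper raises the possibility that such a simple algorithm is as general as the engineered one, and conjectures that wide-scale random noise works beyond the quadratic loss. We prove that it works for every convex loss.

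Let $B$ be uniformly distributed on $\Omega$. For $0<\ell<u$, wide-scale random noise is the random vector
$$
Z:=\rho B,\qquad \ln\rho\ \text{ uniform on }[\ln\ell,\ln u]\text{ and independent of }B .
$$
Together with the standard selection rule (see [9, Definition 2.2]), it gives the following algorithm. Here $t$ is the tolerance and $p$ is the size of the pool.

**Wide-scale Random Noise with error $\tau$ (WRN($\tau$)).** Let $w_0\in\Omega$ be arbitrary. Given $w=w_m$, we obtain $w_{m+1}$ as follows.

1. Draw independent copies $Z_1,\dots,Z_p$ of $Z$. Put $y_j:=w+Z_j$ if this point is in $\Omega$, and $y_j:=w$ otherwise.
2. Receive estimates $v(w),v(y_1),\dots,v(y_p)$ of the values of $F$, each with error at most $\tau$. Call $y_j$ *beneficial* if $v(y_j)\le v(w)-t$, and *neutral* if $|v(y_j)-v(w)|<t$.
3. Choose $w_{m+1}$ uniformly among the beneficial candidates. If there are none, choose it uniformly among the neutral ones. If there are none of these either, put $w_{m+1}:=w$.

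The errors may depend in any way on the past and on the pool. Some versions of the model declare extinction in the last case of step 3, and our evolvability results cover them as well. Coefficients are treated as real numbers.

When $F$ is smooth and convex, a small random step from a suboptimal point improves $F$ with constant probability. Analyses of random descent, such as [14], [7], [10], rely on smoothness in this way. For the absolute loss, the probability of improvement can be exponentially small in $k$ at every scale (see §5). The familiar randomized methods for nonsmooth functions either multiply the step by a difference quotient [13] or sample from a known stationary distribution [12], [3]. The WRN does neither. For $p=1$ it is the threshold accepting heuristic of [6] with a fixed threshold, which in general is not reversible. We know of no earlier polynomial bound for it on nonsmooth convex functions. Other simple evolution algorithms are known for the quadratic loss and for related well-behaved losses [9], [2].

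Throughout, $N_0$ denotes a sufficiently large absolute constant. For $N\ge\max(k,N_0)$ we consider parameters satisfying
$$
u\le N^{-14},\qquad t\le uN^{-3},\qquad e^{-N}\le\ell\le t/4,\qquad p\ge1,\qquad \tau\le t^2/p. \tag{1.2}
$$

**Theorem 1.1.** *Let $F$ be convex and $1$-Lipschitz on $\Omega$, and assume (1.2). Then, for every $w_0\in\Omega$, the WRN($\tau$) satisfies*
$$
\mathbb P\{F(w_m)-F^*>5/N\}\le e^{-N},\qquad m\ge N^{12}/t .
$$

A more general theorem is proved in §3. In the evolvability model, the estimates are empirical losses on $s$ fresh examples, which may be shared by the candidates or drawn separately. We normalize the loss by requiring that
$$
L(y,\cdot)\ \text{ is convex with values in }[0,1]\text{ on }\{z:|z|\le2\},\quad\text{for every }y. \tag{1.3}
$$

**Theorem 1.2.** *For each $k\ge 2$ and $0<\epsilon<1$ there are parameters with $1/\ell,1/u,1/t,p,s,g$ bounded by a fixed polynomial in $k$ and $1/\epsilon$ and with the following property. For every loss satisfying (1.3), every distribution of $(X,Y)$ and every $w_0\in\Omega$, the WRN with samples of size at least $s$ gives, with probability at least $1-\epsilon$,*
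$$
F(w_g)\le F^*+\epsilon,
$$
*and each of its first $g$ generations has a beneficial or neutral candidate.*

When $Y=h_{w^*}(X)$ with $w^*\in\Omega$ and $L(y,y)=0$, we have $F^*=0$, and this is distribution-free evolvability. The quadratic case is the result of [16]. Theorem 1.2 also covers the absolute, quantile and hinge losses, and it does not require the target to belong to the hypothesis class.

In §4 we prove Theorem 1.2 and extend it to nonconvex losses. These include $|y-z|^c$ for every $0<c<1$, provided the cusp is slightly rounded or the hypotheses have slightly noisy outputs. In §5 we show that the algorithm fails without neutral mutations, and also when $u/\ell$ is too small.

We have not optimized the exponents. We make no claim for large $u$, or for $|y-z|^c$ with $c<1$ when neither rounding nor noise is present.

## 2 Random steps in sets with a cone condition

A neutral step may increase $F$, so we do not measure progress by $F$. We show instead that a fixed fraction of the expected length of a selected step goes in a good direction. This section contains the geometric part of that argument.

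We use the theorem of Acosta and Durán [1]: on a convex domain of diameter $D$, every $f\in W^{1,1}$ with mean zero satisfies $\|f\|_{L_1}\le\frac D2\|\nabla f\|_{L_1}$. We need a version whose weight vanishes at the boundary. Such inequalities go back to Boas and Straube [4]. We include a proof to show the dependence on $k$.

**Lemma 2.1.** *If $f$ is smooth in a neighborhood of $\Omega$, then*
$$
\inf_{c\in\mathbb R}\mathbb E|f(B)-c|\le6k\,\mathbb E\big[(1-|B|)\,|\nabla f(B)|\big].
$$

**Proof:** Denote the last expectation by $J$. Put $\theta:=1-1/k$, so that $\theta^{-k}\le4$. Integration along rays gives
$$
\mathbb E|f(B)-f(\theta B)|\le\int_\theta^1\mathbb E|\nabla f(\sigma B)|\,d\sigma
=\int_\theta^1\sigma^{-k}\,\mathbb E\big[|\nabla f(B)|\mathbf 1_{\{|B|\le\sigma\}}\big]d\sigma\le4J .
$$
With $c:=\mathbb Ef(\theta B)$, the inequality of [1] on $\theta\Omega$ gives
$$
\mathbb E|f(\theta B)-c|\le\mathbb E|\nabla f(\theta B)|=\theta^{-k}\,\mathbb E\big[|\nabla f(B)|\mathbf 1_{\{|B|\le\theta\}}\big]\le4kJ .
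$$
Since $4+4k\le6k$, the lemma follows. $\Box$

Let $e$ be a unit vector and $0<\kappa<1$. We say that a Borel set $A\subset\mathbb R^k$ satisfies the *cone condition* if
$$
z\in A,\quad |z|\le2u,\quad 0\le\sigma\le u,\quad |\xi|\le\kappa
\quad\Longrightarrow\quad z+\sigma(e+\xi)\in A. \tag{2.1}
$$
We write $a(\rho):=\mathbb P\{\rho B\in A\}$ for fixed $\rho>0$. This is a continuous function of $\rho$.

**Lemma 2.2.** *If $A$ satisfies (2.1), then for each fixed $0<\rho\le u$,*
$$
\mathbb E\big[\langle B,e\rangle\mathbf 1_A(\rho B)\big]\ge\frac{\kappa}{12k}\min\{a(\rho),1-a(\rho)\}.
$$

**Proof:** Convolve $\mathbf 1_A$ with a smooth probability density supported in $\delta\Omega$, where $\delta\le u$. Let $f(x)$ be the value of this convolution at $\rho x$. By (2.1), we have $\langle\nabla f,e+\xi\rangle\ge0$ on $\Omega$ for all $|\xi|\le\kappa$. Hence $\langle\nabla f,e\rangle\ge\kappa|\nabla f|$ on $\Omega$.

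The function $(1-|x|^2)/2$ has gradient $-x$ and vanishes on the boundary of $\Omega$. Integration by parts and Lemma 2.1 therefore give
$$
\mathbb E[\langle B,e\rangle f(B)]=\tfrac12\mathbb E\big[(1-|B|^2)\langle\nabla f(B),e\rangle\big]
\ge\frac{\kappa}{12k}\inf_c\mathbb E|f(B)-c| .
$$
As $\delta\to0$, the function $f$ tends to $\mathbf 1_A(\rho\,\cdot)$ in $L_1(\Omega)$. The infimum then tends to $\min\{a(\rho),1-a(\rho)\}$. $\Box$

This lemma gives little at a scale where almost every step lies in $A$. The next one shows that slightly larger scales compensate for all such scales.

**Lemma 2.3.** *Let $A$ satisfy (2.1), let $\ell\le u/2$, and suppose that $a(\rho)\le3/4$ for $u/2\le\rho\le u$. Then*
$$
\mathbb E\big[\langle Z,e\rangle\mathbf 1_A(Z)\big]\ge\frac{\kappa}{180k^2}\,\mathbb E\big[|Z|\mathbf 1_A(Z)\big].
$$

**Proof:** The scale $\rho$ has density proportional to $1/\rho$, and $|Z|\le\rho$. By Lemma 2.2, it is enough to prove
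$$
\int_\ell^ua\,d\rho\le15k\int_\ell^u\min\{a,1-a\}\,d\rho. \tag{2.2}
$$
Let $\rho_*$ be the supremum of those $\rho\in[\ell,u]$ with $a(\rho)>3/4$, and put $\rho_*:=\ell$ if there are none. Then $\rho_*\le u/2$, and $a\le3\min\{a,1-a\}$ on $(\rho_*,u]$. This proves (2.2) if $\rho_*=\ell$.

Otherwise $a(\rho_*)\ge3/4$. Since $\rho^ka(\rho)$ is nondecreasing,
$$
a(\rho)\ge\tfrac34(1+1/k)^{-k}\ge\tfrac14,\qquad\rho_*\le\rho\le(1+1/k)\rho_* .
$$
It follows that $\int_\ell^{\rho_*}a\,d\rho\le\rho_*\le4k\int_{\rho_*}^ua\,d\rho$. Since $3(4k+1)\le15k$, we obtain (2.2). $\Box$

## 3 Analysis of the algorithm

The proof uses less than convexity. Let $F'(y;z)$ denote the one-sided derivative of $F$ at $y$ along the vector $z$, and let $F_0$ be a real number. We make two assumptions.

**(F1)** $F$ is $1$-Lipschitz on $\Omega$, and $F(y)+\frac N2|y|^2$ is convex on $\Omega$.

**(F2)** For each $y\in\Omega$ with $F(y)\ge F_0$, there is $y'\in\Omega$ with $F'(y;y'-y)\le-1/N$.

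**Theorem 3.1.** *Assume (F1), (F2) and (1.2). Then, for every $w_0\in\Omega$, the WRN($\tau$) satisfies*
$$
\mathbb P\{F(w_m)>F_0+4/N\}\le e^{-N},\qquad m\ge N^{12}/t .
$$

We prepare the proof with three lemmas, all under the assumptions of the theorem. Progress will be measured by a Moreau envelope, as in the analysis of subgradient methods by Davis and Drusvyatskiy [5]. Put $r:=N^{-5}$, $\kappa:=r/4$ and
$$
\Phi(w):=\min_{y\in(1-r)\Omega}\big\{F(y)+N|y-w|^2\big\},\qquad w\in\Omega .
$$
The Lipschitz condition and the choice $y=(1-r)w$ give
$$
F(w)-\frac1{4N}\le\Phi(w)\le F(w)+2r. \tag{3.1}
$$
We call $w$ *active* if $\Phi(w)\ge F_0+1/N$. We denote the minimizer in the definition of $\Phi(w)$ by $\hat w$, and put $R:=|\hat w-w|\le2$.

**Lemma 3.2.** *If $w$ is active, then $R\ge1/(5N^2)$. Moreover, let $e:=(\hat w-w)/R$. If $y\in\Omega$, $|y-w|\le r/2$, $|\xi|\le\kappa$ and $0\le\sigma\le R$, then*
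$$
y+\sigma(e+\xi)\in\Omega,\qquad F(y+\sigma(e+\xi))\le F(y)-\frac{\sigma}{20N}. \tag{3.2}
$$

**Proof:** If $F(\hat w)<F_0$, then $NR^2>1/N$ and the first claim holds. Otherwise, take the point $y'$ given by (F2) at $\hat w$, and put $y'':=(1-r)y'$. The minimality of $\hat w$ and the Lipschitz condition give
$$
-4NR\le F'(\hat w;y''-\hat w)\le-1/N+r .
$$
Thus $R\ge1/(5N^2)$ in this case too.

Now put $\hat y:=y+R(e+\xi)$. Then $|\hat y-\hat w|\le r/2+2\kappa=r$. So $\hat y$ is in $\Omega$, and so is the segment from $y$ to $\hat y$. By (F1),
$$
F(y+\sigma(e+\xi))\le F(y)+\frac\sigma R\Big[F(\hat y)-F(y)+\frac N2|\hat y-y|^2\Big].
$$
By (3.1), we have $F(\hat w)-F(w)\le-NR^2+2r$. The bracket is therefore at most
$$
-NR^2+4r+\frac N2(1+\kappa)^2R^2\le-\frac{NR^2}4,
$$
where we used $NR^2\ge N^{-3}/25$ and $N\ge N_0$. Since $NR/4\ge1/(20N)$, this proves (3.2). $\Box$

We record a consequence. Let $\omega_k$ be the volume of $\Omega$. Comparison with an inscribed double cone gives $\omega_{k-1}/\omega_k\le k/2$. Let $w$ be active, let $I$ be an interval, and fix $\rho\le u$. By (3.2), every line parallel to $e$ meets $\{y\in\Omega:|y-w|\le\rho,\ F(y)\in I\}$ in a set of length at most $20N|I|$. Hence
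$$
\mathbb P\{w+\rho B\in\Omega,\ F(w+\rho B)\in I\}\le10N^2|I|/\rho. \tag{3.3}
$$

We first treat one generation with exact evaluations.

**Lemma 3.3.** *Let $S$ be the step made by the WRN($0$) from an active point $w$. Then*
$$
\mathbb E\langle S,e\rangle\ge\frac{N^{-7}}{720}\,\mathbb E|S|,\qquad \mathbb E|S|\ge\frac t{32N}.
$$

**Proof:** Define
$$
A_-:=\{z\in\Omega-w:F(w+z)\le F(w)-t\},\qquad A_+:=\{z\in\Omega-w:F(w+z)<F(w)+t\}.
$$
The candidates are exchangeable. So the law of $S$ does not change if we select the first beneficial candidate or, when there is none, the first neutral one.

Let $b$ and $\nu$ be the probabilities that a candidate is beneficial and neutral, respectively. Away from $0$, the law of $S$ has a density with respect to that of $Z$. This density equals
$$
\sum_{j=0}^{p-1}(1-b)^j\ \text{ on }A_-,\qquad
\sum_{j=0}^{p-1}(1-b-\nu)^j(1-b)^{p-1-j}\ \text{ on }A_+\setminus A_-,
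$$
and it vanishes elsewhere. The first sum dominates the second term by term. Thus the density is a nonnegative combination of $\mathbf 1_{A_-}$ and $\mathbf 1_{A_+}$. Since $\kappa/(180k^2)\ge N^{-7}/720$, the first claim follows once we check that Lemma 2.3 applies to both sets.

Both satisfy (2.1), by (3.2). Suppose that $|z|\le u$ and that both $z$ and $-z$ are in $A_+$. By (F1), $F(w+z)+F(w-z)\ge2F(w)-Nu^2$, and so
$$
F(w)-t-Nu^2<F(w+z)<F(w)+t .
$$
For $u/2\le\rho\le u$, the symmetry of $B$ together with (3.3) and (1.2) gives
$$
2\,\mathbb P\{\rho B\in A_+\}-1\le\mathbb P\{\rho B\in A_+,\ -\rho B\in A_+\}\le\frac{20N^2(2t+Nu^2)}u\le\frac12 .
$$
Hence $a(\rho)\le3/4$ for $A_+$, and also for its subset $A_-$. This proves the first claim.

For the second claim, write $Z_1=\rho B$ and consider the event
$$
G:=\{t/2\le\rho<t,\quad |B|\ge1/2,\quad w+\rho B\in\Omega\}.
$$
Suppose $\rho<t$. If $|w|\le1/2$, the last condition is automatic. If $|w|>1/2$, it holds whenever $\langle B,w\rangle\le-t|w|$, and this has probability at least $1/2-kt/2$. Also $\mathbb P\{|B|<1/2\}\le1/4$ and $\ln(u/\ell)\le N$. Therefore
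$$
\mathbb P(G)\ge\frac{\ln2}N\Big(\frac14-\frac{kt}2\Big)\ge\frac1{8N}.
$$
On $G$ the first candidate is neutral and $|Z_1|\ge t/4$. Either it is selected, or a beneficial candidate is selected, in which case $|S|\ge t$. So $|S|\ge t/4$ on $G$. $\Box$

We next allow errors in the evaluations.

**Lemma 3.4.** *Let $T:=w_{m+1}-w_m$ be the step of the WRN($\tau$). Conditionally on any past for which $w=w_m$ is active,*
$$
\mathbb E\langle T,e\rangle\ge N^{-8}\,\mathbb E|T|,\qquad\mathbb E|T|\ge tN^{-2}.
$$

**Proof:** Use the same pool for $T$ and for the exact step $S$. The errors can change the classification of $y_j$ only if $F(y_j)-F(w)$ is within $2\tau$ of $t$ or of $-t$. This requires $y_j=w+Z_j$ with scale $\rho\ge t-2\tau\ge t/2$. By (3.3), it has probability at most $160N^2\tau/t$.

We can therefore couple the steps so that $\mathbb P\{T\ne S\}\le160N^2p\tau/t\le160N^2t$. Both steps have length at most $u$. By (1.2) and Lemma 3.3,
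$$
\mathbb E|T-S|\le320N^2tu\le N^{-10}\,\mathbb E|S| .
$$
Both claims now follow from Lemma 3.3, because $N\ge N_0$. $\Box$

**Proof of Theorem 3.1:** Condition on the past and let $w=w_m$. Using $\hat w$ as a competitor in the definition of $\Phi(w+T)$, we find
$$
\Phi(w+T)-\Phi(w)\le\Delta:=-2N\langle T,\hat w-w\rangle+N|T|^2,\qquad|\Delta|\le5N|T|. \tag{3.4}
$$
Put $\lambda:=4N^2$ and $q:=tN^{-9}$. Since $\lambda|\Delta|\le1$, we have $\exp(\lambda\Delta)\le1+\lambda\Delta+\lambda^2\Delta^2$. If $w$ is active, Lemmas 3.2 and 3.4 and the bound $|T|\le u\le N^{-14}$ give
$$
\begin{aligned}
\mathbb E\exp(\lambda\Delta)&\le1-\lambda\Big(\tfrac25N^{-9}-Nu-100N^4u\Big)\mathbb E|T|\\
&\le1-N^{-7}\,\mathbb E|T|\le1-q .
\end{aligned}
$$
If $w$ is not active, then (3.4) gives $\Phi(w+T)\le F_0+2/N$.

We finish with an exponential drift argument of the kind used by Hajek [11]. Put $\Psi_m:=\exp\big(\lambda(\Phi(w_m)-F_0-2/N)\big)$. The two cases together show that
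$$
\mathbb E\Psi_{m+1}\le(1-q)\,\mathbb E\Psi_m+1 .
$$
By (F2), we have $F_0>F^*$. So (3.1) and the Lipschitz condition give $\Psi_0\le\exp(3\lambda)$. For $m\ge N^{12}/t$ we have $qm\ge3\lambda$, and since $t\ge e^{-N}$,
$$
\mathbb E\Psi_m\le\exp(3\lambda-qm)+1/q\le2N^9e^N .
$$
Markov's inequality now yields
$$
\mathbb P\{\Phi(w_m)\ge F_0+3/N\}\le2N^9e^{-3N}\le e^{-N}.
$$
The theorem follows from the left inequality in (3.1). $\Box$

**Proof of Theorem 1.1:** Condition (F1) is clear. If $w^*$ is a minimizer, convexity gives $F'(y;w^*-y)\le F^*-F(y)$. So (F2) holds with $F_0=F^*+1/N$. $\Box$

## 4 Evolution of real functions

We now pass from estimates with bounded error to empirical losses.

**Proof of Theorem 1.2:** A convex function with values in $[0,1]$ on the ball of radius $2$ is $1$-Lipschitz on the unit ball. Since $|w\varphi(x)|\le|w|$, the function $F$ in (1.1) is convex and $1$-Lipschitz. Let $N:=\lceil\max(k,N_0,5/\epsilon)\rceil$ and
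$$
u=N^{-14},\quad t=N^{-17},\quad\ell=t/4,\quad p=N^3,\quad\tau=N^{-37},\quad g=N^{29},\quad s=N^{108}. \tag{4.1}
$$
These parameters satisfy (1.2).

Modify the process by replacing each empirical loss whose error exceeds $\tau$ by the true value. The modified process is a WRN($\tau$), so Theorem 1.1 applies to it. One observed loss has variance at most $1$. By Chebyshev's inequality, the probability that any replacement occurs in $g$ generations is at most $(p+1)g/(s\tau^2)\le2N^{-2}$.

In the modified process, every candidate with scale $\rho\le t/2$ is neutral. Such a scale has probability at least $(\ln2)/N$. Hence some generation lacks a neutral candidate with probability at most $g\exp(-N^2/2)$. The three failure probabilities sum to at most $1/N\le\epsilon$. $\Box$

For nonconvex losses we assume that $Y=h_{w^*}(X)$ for some $w^*\in\Omega$, and that $F(w)=\mathbb E\,\psi(h_w(X)-Y)$.

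**Theorem 4.1.** *Let $H\ge1$, $\gamma\ge1/H$ and $0<\epsilon<1$. Suppose that on $\{|z|\le2\}$ the function $\psi$ is $H$-Lipschitz, $\psi(z)+\frac H2|z|^2$ is convex, and*
$$
\psi'(z;-z)\le-\gamma\,(\psi(z)-\epsilon/2). \tag{4.2}
$$
*Suppose also that each observed loss of $h_w$ has mean $F(w)$ and variance at most $H^2$. Then the conclusion of Theorem 1.2 holds in the form $F(w_g)\le\epsilon$, with parameters that depend only on $k,H,\epsilon$ and are polynomially bounded in $k,H,1/\epsilon$.*

**Proof:** Since $|w\varphi(x)|\le|w|$, the function $F/H$ satisfies (F1). By dominated convergence and (4.2),
$$
F'(w;w^*-w)\le-\gamma(F(w)-\epsilon/2)\le-\frac\epsilon{4H}\qquad\text{whenever }F(w)\ge\frac{3\epsilon}4 .
$$
Let $N:=\lceil\max(k,N_0,16H^2/\epsilon)\rceil$. Then $F/H$ satisfies (F2) with $F_0=3\epsilon/(4H)$. We repeat the preceding proof for $F/H$, using Theorem 3.1 and the parameters (4.1). For the original loss this means using the tolerance $Ht$. We obtain $F(w_g)\le3\epsilon/4+4H/N\le\epsilon$. $\Box$

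The losses $|y-z|^c$ with fixed $c\ge1$ fall under Theorem 1.2 after normalization. For fixed $0<c<1$, Theorem 4.1 applies in two ways.

**Rounded cusp.** Let $\psi(z)=(\eta+|z|)^c-\eta^c$ with $0<\eta\le1$. As a function of $|z|$, its first derivative lies in $[0,\eta^{-1}]$ and its second derivative is at least $-\eta^{-2}$. Moreover,
$$
-\psi'(z;-z)=c|z|(\eta+|z|)^{c-1}\ge c\,\psi(z).
$$
So the theorem applies with $\gamma=c$ and $H=2/(c\eta^2)$.

**Noisy outputs.** Keep the loss $|y-z|^c$, and let the hypothesis output $h_w(x)+\eta\zeta$, where $\zeta$ is a standard Gaussian vector in $\mathbb R^d$. Randomized hypotheses are allowed in [9, Definition 2.1]. Here $\psi(z)=\mathbb E|z+\eta\zeta|^c$, and we choose $\eta^c=c\epsilon/(4d^2)$.

We have $\big||z+\eta\zeta|^c-|z|^c\big|\le\eta^c|\zeta|^c$. Differentiating the Gaussian density and applying the Cauchy–Schwarz inequality gives
$$
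|\nabla\psi|\le\sqrt d\,\eta^{c-1},\qquad\|\nabla^2\psi\|\le\sqrt{2d}\,\eta^{c-2}.
$$
The function $\psi$ is homogeneous of degree $c$ in $(z,\eta)$, and $\partial_\eta\psi=\eta\operatorname{tr}\nabla^2\psi$. Hence
$$
\langle\nabla\psi(z),z\rangle=c\,\psi(z)-\eta^2\operatorname{tr}\nabla^2\psi(z)\ge c\,\psi(z)-2d^2\eta^c=c\,(\psi(z)-\epsilon/2).
$$
An observed loss has second moment at most $10$. So the theorem applies with $\gamma=c$ and $H=4d/(c\eta^2)$, which is polynomial in $d$ and $1/\epsilon$.

## 5 The need for neutral mutations and many scales

In this section the outputs are scalar, $\varphi(x)=x$, the target is $w^*=0$, the loss is $|y-z|$, and evaluations are exact.

**Proposition 5.1.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge64$ and $0<\epsilon\le1/(4k)$. Suppose that one of the following holds:*

*(i) the selection rule is changed so that it never accepts an increase of $F$;*

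*(ii) $\ell\ge8\sqrt k\,t$;*

*(iii) $u<t/(4\epsilon)$.*

*Then, for every $g\ge1$, there are a distribution and a starting point for which*
$$
\mathbb P\Big\{\min_{m\le g}F(w_m)\le\epsilon\Big\}\le3pg\,e^{-c_0k}.
$$

**Proof:** In cases (i) and (ii), let $X$ be uniform on the coordinate vectors, so that $F(w)=\|w\|_1/k$. Let $w_0=(1/2,0,\dots,0)$. Then $F(w_0)>\epsilon$, and
$$
F(w_0+z)-F(w_0)\ge(\|z\|_1-2|z|)/k .
$$
By Gaussian concentration, a standard Gaussian vector in $\mathbb R^k$ has $\ell_1$ norm at least $0.7k$ and Euclidean norm at most $1.4\sqrt k$, except with probability $2e^{-c_0k}$. We may assume $c_0\le\ln2$. Since $Z$ is isotropic, it follows that
$$
F(w_0+Z)-F(w_0)\ge\frac{|Z|}{4\sqrt k}>0
$$
except with the same probability. Also $|Z|\ge\ell/2$ except with probability $2^{-k}$, and in case (ii) the increase is then at least $t$. In both cases, the process leaves $w_0$ within $g$ generations with probability at most $3pg\,e^{-c_0k}$.

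In case (iii), let $X$ be uniform on a centered sphere, with radius chosen so that $F(w)=4\epsilon|w|$. This radius is at most $1$, because on the unit sphere $\mathbb E|X_1|\ge\mathbb EX_1^2=1/k$. Every candidate is now neutral. The transition kernel is therefore symmetric and preserves the uniform distribution on $\Omega$. For a uniform starting point, the probability of visiting $\{F\le\epsilon\}=\frac14\Omega$ by time $g$ is at most $(g+1)4^{-k}$. The same bound then holds for some fixed starting point. $\Box$

Thus, for inverse polynomial $\epsilon\le1/(4k)$ and large $k$, success with polynomial $p$ and $g$ requires accepting some harmful mutations. It also requires $u/\ell>1/(32\sqrt k\,\epsilon)$. So the ratio $u/\ell$ must grow at least linearly in $1/\epsilon$, and by Theorem 1.2 a polynomial ratio is enough.

## References

[1] G. Acosta and R. G. Durán, An optimal Poincaré inequality in $L^1$ for convex domains, *Proc. Amer. Math. Soc.* 132 (2004), 195–202.

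[2] E. Angelino and V. Kanade, Attribute-efficient evolvability of linear functions, *Proc. ITCS*, 2014.

[3] A. Belloni, T. Liang, H. Narayanan and A. Rakhlin, Escaping the local minima via simulated annealing: optimization of approximately convex functions, *Proc. COLT*, 2015.

[4] H. P. Boas and E. J. Straube, Integral inequalities of Hardy and Poincaré type, *Proc. Amer. Math. Soc.* 103 (1988), 172–176.

[5] D. Davis and D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.* 29 (2019), 207–239.

[6] G. Dueck and T. Scheuer, Threshold accepting: a general purpose optimization algorithm appearing superior to simulated annealing, *J. Comput. Phys.* 90 (1990), 161–175.

[7] M. Dyer, R. Kannan and L. Stougie, A simple randomised algorithm for convex optimisation, *Math. Program.* 147 (2014), 207–229.

[8] V. Feldman, Robustness of evolvability, *Proc. COLT*, 2009.

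[9] V. Feldman, Distribution-independent evolvability of linear threshold functions, *Proc. COLT*, 2011; arXiv:1103.4904.

[10] D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song and Q. Zhang, Gradientless descent: high-dimensional zeroth-order optimization, *Proc. ICLR*, 2020.

[11] B. Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, *Adv. Appl. Probab.* 14 (1982), 502–525.

[12] A. T. Kalai and S. Vempala, Simulated annealing for convex optimization, *Math. Oper. Res.* 31 (2006), 253–266.

[13] Yu. Nesterov and V. Spokoiny, Random gradient-free minimization of convex functions, *Found. Comput. Math.* 17 (2017), 527–566.

[14] S. U. Stich, C. L. Müller and B. Gärtner, Optimization of convex functions with random pursuit, *SIAM J. Optim.* 23 (2013), 1284–1309.

[15] L. G. Valiant, Evolvability, *J. ACM* 56(1) (2009).

[16] P. Valiant, Evolvability of real functions, *ACM Trans. Comput. Theory* 6(3) (2014). Preliminary version: Distribution free evolvability of polynomial functions over all convex loss functions, *Proc. ITCS*, 2012.
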